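\documentclass[10pt,a4paper]{amsart}
\usepackage{amssymb, mathrsfs}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[body={15cm, 24cm}]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Pp}{\mathscr P_p(\mathbb R^d)}
\newcommand{\tS}{\tilde S^\Phi_p}
\newcommand{\tT}{\tilde T_p}

\title[Attainability in Wasserstein spaces revisited]{Attainability of a probabilistic target in Wasserstein spaces: a correction and a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

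\begin{document}

\begin{abstract}
A theorem of Cavagnari and Marigonda asserts that a target in the Wasserstein space is small-time locally attainable for a controlled continuity equation, provided that the supremum $\sigma$ of the observables defining the target satisfies a descent condition and is bounded above near the target. We show by a one-dimensional example that this statement is false. We then give a short proof of the corrected theorem, in which boundedness is replaced by the continuity of $\max\{\sigma,0\}$ at the points of the target. The proof consists of one Lyapunov inequality and the choice of a maximal trajectory. It also gives the original statement when the observables are equicontinuous and uniformly bounded from below.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Consider a crowd of indistinguishable agents in $\R^d$, whose distribution at time $t$ is a probability measure $\mu_t$. Each agent picks a velocity in a set depending on its own position and on the whole distribution. The crowd then evolves according to
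\[\partial_t\mu_t+\mathrm{div}(v_t\mu_t)=0,\qquad v_t(x)\in F(\mu_t,x).\]
Given a family $\Phi$ of bounded continuous \emph{observables}, one wants to reach in minimum time a state where
\[\sigma_\Phi(\mu):=\sup_{\phi\in\Phi}\int_{\R^d}\phi\,d\mu\le 0.\]
\emph{Small-time local attainability} (STLA) means that this time tends to zero when the initial state tends to a point of the target in the Wasserstein distance $W_p$.

\medskip

For finite-dimensional systems, STLA was studied in \cite{KQ}, and later in \cite{MR,LM}. Following the last two works, Cavagnari and Marigonda \cite{CM} introduced a descent condition on $\sigma_\Phi$ in the space of measures, called \emph{$(r,Q)$-attainability}. They also showed that STLA implies the continuity of the minimum time function. Among more recent contributions, \cite{AK} treats the time-optimal problem for an externally controlled continuity equation through a Hamilton--Jacobi equation. In \cite{CQ}, reachability of a given measure is derived from a locally Lipschitz Lyapunov function by a comparison principle for viscosity solutions.

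\medskip

This paper concerns the main theorem of \cite{CM}, which says the following for Lipschitz $F$ with nonempty compact convex values (we refer throughout to the arXiv version).
\begin{quote}
\cite[Theorem 5.9]{CM}. \emph{An $(r,Q)$-attainable target has the STLA property whenever $\sigma_\Phi$ is bounded above on an open set containing it.}
\end{quote}
\emph{In this generality the statement is false}, as Example \ref{ex:saw} shows, so it cannot be proved as it stands. In \cite{CM} the bound serves only to infer that the convex function $\sigma_\Phi^+:=\max\{\sigma_\Phi,0\}$ is continuous near the target. This inference is valid on open convex subsets of a normed space, but not in the Wasserstein space.

Our aim is to give a short proof of the corrected result. For the same dynamics, every $p\ge1$ and every $(r,Q)$-attainable target, we bound the minimum time by an explicit modulus of $\sigma_\Phi^+$ (Proposition \ref{prop:est}). Hence STLA holds if $\sigma_\Phi^+$ is continuous at the points of the target (Theorem \ref{thm:main}). This covers every case in which the inference above is correct. The original statement follows when $\Phi$ is equicontinuous and uniformly bounded from below, in particular when $\Phi$ is finite (Corollary \ref{cor:orig}).

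\medskip

The argument of \cite{CM} builds a sequence of arcs recursively, finds the limit of $\sigma_\Phi$ along it, compares the total time with a Riemann sum, and glues the arcs in two separate cases. We check instead one inequality for one arc, and take a maximal trajectory satisfying it. The only fact needed about the dynamics is that a trajectory has a limit at a finite final time. No result of \cite{CM} is used, and neither are the superposition principle, Filippov estimates or the compactness of the set of trajectories.

The integral in our modulus, and its comparison with the length of a descent step, come from \cite[Proposition 5.8]{CM}. The maximality argument is the classical one behind Caristi's theorem \cite{Car} and the Br\'ezis--Browder principle \cite{BB}. It is standard in viability theory \cite{CNV}, and Zorn's lemma is used for viability in the Wasserstein space in \cite{BDF}.

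\medskip

Section \ref{sec:prelim} collects the facts from optimal transport that we need. Section \ref{sec:traj} deals with trajectories and Section \ref{sec:target} with targets. Section \ref{sec:time} contains the main result, and Section \ref{sec:comp} compares it with the statements of \cite{CM} by means of two counterexamples.

\section{Preliminaries and notation}\label{sec:prelim}

Fix $1\le p<+\infty$. We write $\Pp$ for the space of Borel probability measures on $\R^d$ with finite $p$-moment, equipped with $W_p$, and $X\sharp\mu$ for the image of $\mu$ under a Borel map $X$. Note that $W_p^p(\mu,\delta_0)=\int|x|^p\,d\mu$. We use the following standard facts.
\begin{enumerate}
\item[(W1)] The space $\Pp$ is complete. If $\mu_n\to\mu$ in $\Pp$, then $\int g\,d\mu_n\to\int g\,d\mu$ for every continuous $g$ with $|g(x)|\le c(1+|x|^p)$; see \cite[Theorems 6.9 and 6.18]{Vil}.
\item[(W2)] $W_1(\mu,\nu)$ is the supremum of $\int g\,d(\mu-\nu)$ over the $1$-Lipschitz functions $g$; see \cite[Remark 6.5]{Vil}.
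\item[(W3)] Let $p>1$. If a continuous curve in $\Pp$ solves $\partial_t\mu_t+\mathrm{div}(v_t\mu_t)=0$ for a Borel field $v$ such that $t\mapsto\|v_t\|_{L^p_{\mu_t}}$ is integrable, then by \cite[Theorem 8.3.1]{AGS}
\begin{equation}\label{eq:speed}
W_p(\mu_s,\mu_t)\le\int_s^t\|v_u\|_{L^p_{\mu_u}}\,du\qquad\text{for }s\le t.
\end{equation}
\end{enumerate}
Inequality \eqref{eq:speed} holds for $p=1$ too. Indeed, the equation bounds $\int g\,d(\mu_t-\mu_s)$ by the right-hand side for every $1$-Lipschitz $g\in C^1_c(\R^d)$. Truncation between $\pm(R-|x|)^+$, mollification and dominated convergence extend this to every $1$-Lipschitz $g$, and (W2) applies.

\section{Admissible trajectories}\label{sec:traj}

The dynamics is that of \cite{CM}.

\begin{hypothesis}\label{HP}
The values of $F:\Pp\times\R^d\rightrightarrows\R^d$ are nonempty, compact and convex. For some $L>0$, the map $F$ is $L$-Lipschitz from the distance $W_p(\mu,\nu)+|x-y|$ to the Hausdorff distance.
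\end{hypothesis}

We only use the resulting growth bound, in which $K_F:=\max\{|v|:\,v\in F(\delta_0,0)\}$:
\begin{equation}\label{eq:growth}
|v|\le K_F+L\big(W_p(\mu,\delta_0)+|x|\big)\qquad\text{for all }v\in F(\mu,x).
\end{equation}

\begin{definition}[Admissible trajectories]
Let $T\ge0$. A continuous curve $\{\mu_t\}_{t\in[0,T]}$ in $\Pp$ is an \emph{admissible trajectory} from $\mu_0$, of \emph{duration} $T$, if there is a Borel field $v$ such that $v_t(x)\in F(\mu_t,x)$ for a.e.\ $t$ and $\mu_t$-a.e.\ $x$, and the continuity equation holds, that is,
\begin{equation}\label{eq:CE}
\int_{\R^d}\psi\,d\mu_t-\int_{\R^d}\psi\,d\mu_0=\int_0^t\!\int_{\R^d}\langle\nabla\psi,v_u\rangle\,d\mu_u\,du\qquad\text{for all }\psi\in C^1_c(\R^d),\ t\in[0,T].
\end{equation}
\end{definition}

It is immediate from \eqref{eq:CE} that restrictions and finite concatenations of admissible trajectories are admissible.

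\begin{lemma}[Extension to the final time]\label{lem:end}
Assume Hypothesis \ref{HP} and let $0<\tau<+\infty$. If $\{\mu_t\}_{t\in[0,\tau[}$ is admissible on $[0,s]$ for every $s<\tau$, then it extends to an admissible trajectory on $[0,\tau]$.
\end{lemma}

\begin{proof}
Take $0=s_0<s_1<\dots$ tending to $\tau$, and on $[s_n,s_{n+1}[$ let $v$ be a field driving the restriction to $[0,s_{n+1}]$. Then \eqref{eq:CE} holds for all $t<\tau$. Put $M(t):=W_p(\mu_t,\delta_0)$. By \eqref{eq:growth} we have $\|v_u\|_{L^p_{\mu_u}}\le K_F+2LM(u)$ for a.e.\ $u$, so \eqref{eq:speed} gives
\[M(t)-M(s)\le W_p(\mu_s,\mu_t)\le\int_s^t\big(K_F+2LM(u)\big)\,du,\qquad 0\le s\le t<\tau.\]
By Gr\"onwall's lemma $M$ is bounded, and therefore the curve is Lipschitz. By completeness it has a limit $\mu_\tau$, and \eqref{eq:CE} passes to the limit as $t\to\tau$.
\end{proof}

\section{Generalized targets}\label{sec:target}

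\begin{definition}[Generalized target]
For a nonempty family $\Phi\subseteq C^0_b(\R^d)$, the \emph{generalized target} is
\[\tS:=\{\mu\in\Pp:\,\sigma_\Phi(\mu)\le0\},\]
and is assumed to be nonempty.
\end{definition}

Being a supremum of continuous functionals, $\sigma_\Phi$ is lower semicontinuous on $\Pp$. It is continuous if $\Phi$ is finite. The next result, a variant of Ranga Rao's theorem on uniform weak convergence \cite{Rao}, describes a case in which a local bound does imply continuity. It is needed only for Corollary \ref{cor:orig}.

\begin{proposition}[Continuity of $\sigma_\Phi$]\label{prop:cont}
Let $\Phi$ be equicontinuous at every point of $\R^d$, and let $c\ge0$ be such that $\phi\ge-c$ for all $\phi\in\Phi$. If $\sigma_\Phi\le C$ on a neighborhood $U$ of $\hat\mu\in\Pp$, then $\sigma_\Phi$ is continuous at $\hat\mu$.
\end{proposition}

\begin{proof}
For $\lambda\in[0,1]$ we have
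\[W_p^p\big(\hat\mu,(1-\lambda)\hat\mu+\lambda\delta_x\big)\le\lambda\int_{\R^d}|x-y|^p\,d\hat\mu(y).\]
So there is $\lambda_0\in\,]0,1]$ such that, for every $x$, this mixture lies in $U$ when $\lambda=\lambda_0/(1+|x|^p)$. Integrating $\phi\in\Phi$ against it gives $\lambda\phi(x)-c\le C$. Hence $|\phi(x)|\le c'(1+|x|^p)$, with $c'$ independent of $\phi$ and $x$. The pseudodistance
\[\rho(x,y):=\sup_{\phi\in\Phi}|\phi(x)-\phi(y)|\]
thus has growth of order at most $p$. It is continuous by equicontinuity and the triangle inequality.

Let $\mu_n\to\hat\mu$, and let $\pi_n$ be an optimal plan from $\hat\mu$ to $\mu_n$. The map $(x,y)\mapsto(x,x)$ sends $\pi_n$ to $\hat\pi:=(\mathrm{Id},\mathrm{Id})\sharp\hat\mu$ at cost $W_p^p(\hat\mu,\mu_n)$, so $\pi_n\to\hat\pi$ in $\mathscr P_p(\R^{2d})$. By (W1),
\[|\sigma_\Phi(\mu_n)-\sigma_\Phi(\hat\mu)|\le\int\rho\,d\pi_n\longrightarrow\int\rho\,d\hat\pi=0.\qedhere\]
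\end{proof}

\section{The generalized minimum time function}\label{sec:time}

We recall the definitions of \cite[Section 5]{CM}.

\begin{definition}[Minimum time and STLA]
The \emph{minimum time} $\tT(\mu)\in[0,+\infty]$ is the infimum of the durations of the admissible trajectories from $\mu$ that end in $\tS$. Property \textbf{(STLA)} holds if, for each $\hat\mu\in\tS$, we have $\tT(\mu)\to0$ as $W_p(\mu,\hat\mu)\to0$.
\end{definition}

\begin{definition}[$(r,Q)$-attainability]\label{def:rQ}
Let $\ell:=\min\{1,1/(2L)\}$, and let $r:[0,+\infty[\,\to[0,\ell]$ and $Q:[0,\ell]\times[0,+\infty[\,\to\R$ be continuous. The target is \emph{$(r,Q)$-attainable} if
\begin{enumerate}
\item $r$ vanishes at $0$ and nowhere else;
\item $a(q):=-Q(r(q),q)$ is positive for $q>0$;
\item $h(q):=r(q)/a(q)$ is nonincreasing and integrable on $]0,+\infty[$;
\item from each $\nu\in\Pp\setminus\tS$, with $q:=\sigma_\Phi(\nu)$, there is an admissible trajectory $\{\nu_t\}_{t\in[0,r(q)]}$ such that
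\[\inf_{t\in[0,r(q)]}\sigma_\Phi(\nu_t)\le q-2a(q).\]
\end{enumerate}
Since $r$ is evaluated at $\sigma_\Phi(\nu)$, item (4) includes the finiteness of $\sigma_\Phi$.
\end{definition}

To such a pair we associate the modulus
\begin{equation}\label{eq:omega}
\omega(s):=\int_0^s h(q)\,dq+\max_{0\le q\le s}r(q),\qquad s\ge0.
\end{equation}
It is continuous and nondecreasing, and $\omega(0)=0$.

\begin{proposition}[Estimate of the minimum time]\label{prop:est}
Assume Hypothesis \ref{HP} and let $\tS$ be $(r,Q)$-attainable. Then
\[\tT(\mu)\le V(\mu):=\omega\big(\sigma_\Phi^+(\mu)\big)\qquad\text{for all }\mu\in\Pp.\]
\end{proposition}

\begin{proof}
The function $V$ is finite, nonnegative and lower semicontinuous. Call an admissible trajectory $\{\nu_s\}_{s\in[0,t]}$ \emph{good} if
\begin{equation}\label{eq:good}
t+V(\nu_t)\le V(\nu_0).
\end{equation}
The concatenation of two good trajectories is good.

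\medskip

\textbf{1.} \emph{From each $\nu\notin\tS$ there is a good trajectory of positive duration.} Let $q:=\sigma_\Phi(\nu)>0$. On the trajectory in item (4), choose $t\le r(q)$ with $q':=\sigma_\Phi(\nu_t)\le q-a(q)$. Necessarily $t>0$. If $q'\le0$, then $V(\nu)-V(\nu_t)=\omega(q)\ge r(q)\ge t$. If $q'>0$, the monotonicity of $h$ gives
\begin{equation}\label{eq:step}
V(\nu)-V(\nu_t)\ge\int_{q'}^q h\ge a(q)h(q)=r(q)\ge t.
\end{equation}

\medskip

\textbf{2.} \emph{A maximal good trajectory ends in the target.} Order the good trajectories from $\mu$ by extension. The one of duration $0$ is among them, and all have duration at most $V(\mu)$. Consider a nonempty chain, and let $\tau$ be the supremum of its durations. If $\tau$ is attained, the longest member is an upper bound. Otherwise, the union of the chain extends to an admissible trajectory on $[0,\tau]$ by Lemma \ref{lem:end}. This trajectory is good, because \eqref{eq:good} holds along a sequence of times tending to $\tau$ and $V$ is lower semicontinuous.

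By Zorn's lemma there is a maximal good trajectory from $\mu$. Its endpoint lies in $\tS$, since otherwise Step 1 would prolong it. Its duration is at most $V(\mu)$.
\end{proof}

\begin{theorem}[Sufficient condition for \textbf{(STLA)}]\label{thm:main}
Assume Hypothesis \ref{HP} and let $\tS$ be $(r,Q)$-attainable. If $\sigma_\Phi^+:\Pp\to\R$ is continuous at each point of $\tS$, then \textbf{\textup{(STLA)}} holds.
\end{theorem}

\begin{proof}
If $\mu\to\hat\mu\in\tS$, then $\sigma_\Phi^+(\mu)\to0$, and so $\tT(\mu)\le\omega(\sigma_\Phi^+(\mu))\to0$.
\end{proof}

\begin{corollary}\label{cor:orig}
Assume Hypothesis \ref{HP}, let $\tS$ be $(r,Q)$-attainable, and let $\sigma_\Phi$ be bounded above on an open set containing $\tS$. If $\Phi$ is equicontinuous at every point and uniformly bounded from below, then \textbf{\textup{(STLA)}} holds.
\end{corollary}

\begin{proof}
By Proposition \ref{prop:cont}, Theorem \ref{thm:main} applies.
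\end{proof}

\begin{remark}
The proof of Theorem \ref{thm:main} uses only \eqref{eq:growth} from Hypothesis \ref{HP}. It does not use the continuity of $Q$ or the bound $r\le\ell$, and it needs the integrability of $h$ only on bounded intervals.
\end{remark}

\begin{remark}[A necessary and sufficient condition]
Under the assumptions of Proposition \ref{prop:est}, let $\vartheta(\mu)$ be the infimum of $t+\sigma_\Phi^+(\mu_t)$ over all admissible trajectories from $\mu$ of any duration $t\ge0$. Clearly $\vartheta\le\tT$. By concatenation, $\tT(\mu)\le t+\omega(\sigma_\Phi^+(\mu_t))$ for each such trajectory. Hence
\[\vartheta\le\tT\le\vartheta+\omega\circ\vartheta.\]
Thus \textbf{(STLA)} holds if and only if $\vartheta(\mu)\to0$ whenever $\mu$ tends to a point of $\tS$. Theorem \ref{thm:main} is the case in which the choice $t=0$ already suffices.
\end{remark}

\section{A brief comparison with the original statements}\label{sec:comp}

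Our results differ from those of \cite{CM} by the continuity assumption in Theorem \ref{thm:main} and by the last term in \eqref{eq:omega}. We show that neither can be omitted.

In both examples $d=1$ and $F$ is constant, so Hypothesis \ref{HP} holds with $L=1/2$ and $\ell=1$. We write $f(x):=x-\lfloor x\rfloor\in[0,1[$. To produce trajectories we use the following observation. If $X_t(x)$ is a Borel family of integral curves of a Borel selection of $F$, with $X_0(x)=x$, then $X_t\sharp\mu$ is $W_p$-Lipschitz and satisfies \eqref{eq:CE} by the chain rule. It is therefore admissible.

\begin{example}[Boundedness of $\sigma_\Phi$ is not enough]\label{ex:saw}
Let $p\ge1$, $F\equiv[-1,0]$ and $\Phi=\{\phi_k\}_{k\ge1}$, where
\[\phi_k(x):=\min\big\{f(x),\,k(1-f(x))\big\}-\tfrac12.\]
Each $\phi_k$ is bounded and continuous, also at the integers, and $\phi_k$ increases pointwise to $f-\frac12$. Hence
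\[\sigma_\Phi(\mu)=\int_\R f\,d\mu-\frac12.\]
In particular $\delta_0\in\tS$, and $\sigma_\Phi<\frac12$ on all of $\mathscr P_p(\R)$.

\medskip

\emph{The target is $(r,Q)$-attainable.} Take
\[r(q):=\min\{q,1\},\qquad Q(t,q):=-\frac{t(1+q)^2}{18}.\]
Then $h(q)=18/(1+q)^2$, and items (1)--(3) of Definition \ref{def:rQ} hold. Let $q=\sigma_\Phi(\nu)\in\,]0,\frac12[$. The curves $X_t(x):=\lfloor x\rfloor+e^{-t}f(x)$ are integral curves of the selection $-f$, and $f\circ X_t=e^{-t}f$. For $\nu_t:=X_t\sharp\nu$ and $t\in[0,1]$ we get
\[\sigma_\Phi(\nu_t)-q=-(1-e^{-t})\Big(q+\frac12\Big)\le-\frac t4\le2Q(t,q),\]
since $1-e^{-t}\ge t/2$ and $(1+q)^2\le9/4$. Taking $t=r(q)$ gives item (4).

\medskip

\emph{Property \textbf{\textup{(STLA)}} fails.} Let $0<\varepsilon<\frac14$. Since $1-\varepsilon>\frac34$, there is $\psi\in C^1_c(\R)$, supported in $]-1,0[$, with $\psi'\le1$ and $\psi(-\varepsilon)=\frac34$. On $]-1,0[$ we have $\psi(x)\le1+x=f(x)$, so $\psi\le f$ everywhere. Moreover $\psi'v\ge-1$ for all $v\in[-1,0]$. By \eqref{eq:CE}, every admissible trajectory from $\delta_{-\varepsilon}$ satisfies
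\[\sigma_\Phi(\mu_t)\ge\int_\R\psi\,d\mu_t-\frac12\ge\frac14-t.\]
Therefore $\tT(\delta_{-\varepsilon})\ge\frac14$, although $W_p(\delta_{-\varepsilon},\delta_0)=\varepsilon$ is arbitrarily small. All the assumptions of \cite[Theorem 5.9]{CM} hold, and its conclusion does not.
\end{example}

\begin{remark}
Convexity controls $\sigma_\Phi$ only along mixtures. If $\sigma_\Phi\le C$ on $U$, with $C>0$, then under the assumptions of Proposition \ref{prop:est} it gives
\[\tT\big((1-\lambda)\hat\mu+\lambda\nu\big)\le\omega(\lambda C)\qquad\text{for }\hat\mu\in\tS,\ \nu\in U,\ \lambda\in[0,1].\]
For a fixed $\lambda<1$ these mixtures need not fill a neighborhood of $\hat\mu$. For instance, when $\hat\mu=\delta_0$ none of them equals $\delta_{-\varepsilon}$.
\end{remark}

The estimate of \cite[Proposition 5.8]{CM} is that of Proposition \ref{prop:est} without the term $\max r$. Its proof treats the values of $\sigma_\Phi$ along the construction as nonnegative. If $\sigma_\Phi\ge0$ everywhere, our proof gives that estimate as well, because \eqref{eq:step} remains valid for $q'=0$. In general a descent step may overshoot the level $0$, and the additional term accounts for this.

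\begin{example}[The integral alone does not bound $\tT$]\label{ex:over}
Let $p=2$, $F\equiv[-1,1]$, $\varepsilon:=2^{-16}$ and $\Phi=\{\varepsilon-D^2\}$, where $D$ is the distance from $\mathbb Z$. The target contains $\delta_{1/2}$. If $q=\sigma_\Phi(\nu)>0$, then $q\le\varepsilon$ and $\int D^2\,d\nu<\varepsilon$, so $\nu(\{D\le\frac14\})\ge\frac12$.

Follow the selection $\mathrm{sign}(\frac12-f)$, with $\mathrm{sign}(0)=0$, along which $D$ becomes $\min\{D+t,\frac12\}$ at time $t$. For $t\le\frac14$, the function $D^2$ decreases nowhere and increases by at least $t^2$ on $\{D\le\frac14\}$. Hence $\sigma_\Phi(\nu_t)-q\le-t^2/2$. As $(1+q)^2\le2$, the target is $(r,Q)$-attainable with
\[r(q):=\min\Big\{\frac14,q^{1/4}\Big\},\qquad Q(t,q):=-\frac{t^2(1+q)^2}{8},\qquad h(q)=\frac{8}{r(q)(1+q)^2}.\]
On the other hand, \eqref{eq:speed} gives $\int D^2\,d\mu_t\le W_2^2(\delta_0,\mu_t)\le t^2$ along every admissible trajectory from $\delta_0$. Thus $\tilde T_2(\delta_0)\ge\sqrt\varepsilon$, while $\sigma_\Phi(\delta_0)=\varepsilon$ and
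\[\int_0^\varepsilon h(q)\,dq\le\frac{32}{3}\,\varepsilon^{3/4}=\frac23\sqrt\varepsilon<\tilde T_2(\delta_0).\]
\end{example}

\end{document}
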